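# Conditioning Is Exploration: Near-Optimal Guarantees for Steerable Multi-Objective Finetuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Steerable finetuning trains one language policy for a continuum of reward and KL weightings. This looks harder than finetuning for one objective, but we prove that for policy gradient it can be exponentially easier. Consider log-linear policies, deterministic linear rewards of norm $B$, and a reference policy that covers the optimal policies with coefficient $C$. We show that the Conditional Language Policy (CLP) algorithm of Wang et al., run with on-policy REINFORCE and its default weighting distribution, has sub-optimality $\widetilde O(CB^2/(\alpha_{\min}T))$ after $T$ steps, at all KL weights $\alpha\ge\alpha_{\min}$ at once. Up to logarithms, no algorithm has a better dimension-free rate even for a single objective. The same update at a fixed KL weight can need $\exp(\Omega(1/\alpha_{\min}))$ steps. We also characterize which distributions of KL weights give polynomial time. The main tool is a new inequality that bounds the distance to the optimal policy by on-policy variances alone. A weaker version holds for arbitrary architectures.

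## 1 Introduction

Reward-based finetuning maximizes a weighted sum of rewards minus a KL penalty toward a reference model. Since the right weights differ between users, one would like to set them after training. Zero-shot methods do so by mixing separately finetuned models [2, 3, 4]. Conditional Language Policy (CLP) [1] builds the mixing into training. Each step draws fresh reward and KL weightings, interpolates the parameters accordingly, and takes a policy gradient step.

The evidence for CLP is empirical, as the theory in [1] concerns the mixing of experts that are already trained. Three basic questions remain. Does multi-task training reach the Pareto front? How much more does it cost than training one specialist? Which distribution of weightings should it use?

Policy gradient theory gives reasons for pessimism. With linear features, softmax policy gradient can fail even when the reward is exactly representable [5]. It can also take exponential time when the reference model covers the optimal policy well, because training destroys that coverage [6].

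This paper shows that CLP's random KL weight removes the obstacle. Varying this weight moves the sampling distribution along a path from the reference policy to the current one. We prove that any sub-optimality must appear as variance of the REINFORCE signal somewhere on this path, and that REINFORCE drives this variance to zero.

Our contributions are the following.

1. We prove that CLP converges globally at rate $\widetilde O(CB^2/(\alpha_{\min}T))$ for arbitrary bounded features, with no exploration bonus, pessimism or off-policy data. Without any coverage assumption, it competes with every covered policy (Section 3).
2. We show that this rate is minimax optimal up to logarithms, even for learning one specialist, and that fixing the KL weight can make the same algorithm exponentially slow. One parameter of the KL-weight distribution determines the training time up to a polynomial (Section 4).
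3. We prove the *sweep inequality* behind these upper bounds, and an on-policy certificate of global optimality that applies to autoregressive networks (Section 6).

## 2 Problem Setup

Prompts $x$ have distribution $\mathcal D$, outputs $y$ lie in a finite set, and $\pi_{\rm ref}(y\mid x)>0$. The reward vector $\mathbf R(x,y)\in\mathbb R^m$ is deterministic, as the scores of reward models are. For a KL weight $\alpha\in[\alpha_{\min},1]$ and a reward weighting $w$ in the simplex $\Delta_m$, let

$$V_{\alpha,w}(\pi;x)=(1-\alpha)\,\mathbb E_{y\sim\pi}[w^\top\mathbf R(x,y)]-\alpha\,\mathrm{KL}(\pi\,\|\,\pi_{\rm ref}).$$

We also index KL weights by the **inverse temperature** $s=(1-\alpha)/\alpha\in[0,\beta]$, where $\beta=(1-\alpha_{\min})/\alpha_{\min}$. We assume $\beta\ge1$. The optimal policy is $\pi^\star_{\alpha,w}\propto\pi_{\rm ref}\exp(s\,w^\top\mathbf R)$. The sub-optimality of a conditional policy $\pi_\phi$ is therefore

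$$\mathrm{Gap}_\phi(x,\alpha,w)=\alpha\,\mathrm{KL}\big(\pi_\phi(\cdot\mid x;\alpha,w)\,\|\,\pi^\star_{\alpha,w}(\cdot\mid x)\big).$$

**Multi-objective finetuning** maximizes $V_{\rm moft}(\phi)$, the average of $V_{\alpha,w}$ over $x$, $\alpha$ and $w$. We bound the quantity $\mathrm{Reg}(\phi)=\mathbb E_{x,w}\sup_\alpha\mathrm{Gap}_\phi(x,\alpha,w)$, which dominates the sub-optimality in $V_{\rm moft}$.

**Coverage.** A policy is *$C$-covered* if $\pi\le C\pi_{\rm ref}$ pointwise. Best-of-$N$ sampling, for example, is $N$-covered. An instance *has coverage $C$* if every $\pi^\star_{\alpha,w}$ is $C$-covered. We assume nothing about the policies visited during training.

**Log-linear model.** Except in Section 6.2, we use the standard model (see, e.g., [7])

$$\pi_\theta(y\mid x)\propto\pi_{\rm ref}(y\mid x)\exp\langle\theta,F(x,y)\rangle,\qquad \|F(x,y)-F(x,y')\|\le1 .$$

The rewards are $R_i=\langle u_i^\star,F\rangle+\xi_i$ with $\|u^\star_i\|\le B$ and misspecification $\operatorname{osc}\xi_i(x,\cdot)\le\zeta$. The feature dimension is arbitrary.

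**Notation.** Norms are Euclidean, and $\operatorname{osc}g=\max g-\min g$. We write $J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$ and

$$\omega(w)=m\|w\|^2\in[1,m],\qquad B_T^2=B^2+2\zeta^2T,\qquad D=1+2\sqrt m\,B_T .$$

## 3 Global Convergence of CLP

### 3.1 Training Algorithm

CLP keeps one parameter vector per reward, $\phi=(\theta^{(1)},\dots,\theta^{(m)})$. It averages them with weights $w$ and mixes in the reference parameter, here $0$, with weight

$$f_{\rm mix}(\alpha)=\frac{\alpha-\alpha_{\min}}{\alpha(1-\alpha_{\min})}=1-\frac s\beta .$$

The default sampler of [1] makes $f_{\rm mix}(\alpha)$ uniform, so $s$ is uniform on $[0,\beta]$. The framework leaves the gradient estimator and step size open. We use REINFORCE with two samples and the leave-one-out baseline [8].

> **Algorithm 1 (CLP with leave-one-out REINFORCE).** Start from $\phi_0=0$. For $n=0,\dots,T-1$:
>
> 1. Receive $(x_n,w_n)$. Independently draw $s_n\sim\mathrm{Unif}[0,\beta]$ and set $\alpha_n=1/(1+s_n)$.
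> 2. Let $\pi$ be the policy at $x_n$ with parameter $\frac{s_n}{\beta}\sum_iw_n[i]\,\theta_n^{(i)}$. Sample $y,y'\sim\pi$ independently.
> 3. Score both with $r(y)=(1-\alpha_n)\,w_n^\top\mathbf R(x_n,y)-\alpha_n\log\frac{\pi(y)}{\pi_{\rm ref}(y\mid x_n)}$.
> 4. Set $\phi_{n+1}=\phi_n+\frac{\eta_n}2\,(r(y)-r(y'))\,\nabla_\phi[\log\pi(y)-\log\pi(y')]$.

We write the step size as

$$\eta_n=\lambda_n\cdot\frac{2\beta^2}{(1-\alpha_n)\,s_n\|w_n\|^2},$$

where the second factor cancels the known scale of the gradient. The default is $\lambda_n=1$, which needs no knowledge of $B$, $C$ or $T$.

### 3.2 Main Guarantee

Let $\pi^n_\alpha=\pi_{\phi_n}(\cdot\mid x_n;\alpha,w_n)$.

**Theorem 1.** *Run Algorithm 1 with $\lambda_n=1$. The pairs $(x_n,w_n)$ may depend arbitrarily on earlier rounds.*

*(a) If the instance has coverage $C$, then*

$$\mathbb E\sum_{n<T}\frac{1}{\omega(w_n)}\sup_{\alpha}\ \alpha\,J\big(\pi^n_\alpha,\ \pi^\star_{\alpha,w_n}(\cdot\mid x_n)\big)\ \le\ 4C\beta B_T^2 .$$

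*(b) With no coverage assumption, for every $C\ge1$,*

$$\mathbb E\sum_{n<T}\frac{1}{\omega(w_n)}\Big[\max_{q\le C\pi_{\rm ref}}V_{\alpha_n,w_n}(q;x_n)-V_{\alpha_n,w_n}(\pi^n_{\alpha_n};x_n)\Big]_+\le\big(5C+3\log(eC)\log(\beta D)\big)\beta B_T^2 .$$

When $\zeta=0$, the total sub-optimality over an infinite run is finite. Part (a) also controls the forward KL divergence, so the learned policies retain the modes of the optimal ones. By part (b), a single run competes with best-of-$N$ sampling for every $N$.

**Corollary 2.** *Assume coverage $C$ and $\zeta=0$. Let the $x_n$ be fresh draws from $\mathcal D$, and let $\hat\phi$ be uniform on $\phi_0,\dots,\phi_{T-1}$.*

*(i) For i.i.d. $w_n$ from any distribution, $\mathbb E\,\mathrm{Reg}(\hat\phi)\le4mC\beta B^2/T$.*

*(ii) For $m\ge2$ and $w_n$ uniform on $\Delta_m$, the default of [1],*

$$\mathbb E\,\mathrm{Reg}(\hat\phi)\le\frac{16\log(mT)\,C\beta B^2+B}{T}.$$

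*(iii) If $w_n$ maximizes the observable variance $\mathbb E_{x,\alpha}[\mathrm{Var}_\pi(r)/(1-\alpha)^2]$ of $\phi_n$, then the bound in (i) holds for $\mathbb E\sup_w\mathbb E_x\sup_\alpha\mathrm{Gap}_{\hat\phi}$.*

The step-size normalization matters only for the sharp rate. With the constant step $\eta_n=2\beta$, Algorithm 1 is plain stochastic gradient ascent on $V_{\rm moft}$, and Theorem 1 holds with an extra factor $16mD^2\beta$. All proofs for this section are in Appendix B.

## 4 Lower Bounds

This section answers three questions.

- **Optimality:** Can another algorithm learn even one specialist faster?
- **Separation:** Does the guarantee require multi-task training?
- **Sampling distribution:** Which distributions of KL weights can replace the default?

All hard instances have $m=1$ and $\zeta=0$. Sub-optimality is measured at $\alpha_{\min}$ and averaged over prompts. The proofs are in Appendix C.

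### 4.1 Arbitrary Algorithms

**Theorem 3.** *Let $C\ge4$ be an integer, $\beta B\ge5\log C$ and $T\ge C\beta^2B^2$. Consider any randomized algorithm that knows $\mathcal D,\pi_{\rm ref},F$ and evaluates the reward at $2T$ pairs $(x,y)$ of its choice. On some instance with coverage $C$, its output has expected sub-optimality at least*

$$10^{-4}\,\frac{C\beta B^2}{T\log C}.$$

Algorithm 1 also makes $2T$ evaluations. In this range of $T$, CLP therefore learns the whole steerable family at the worst-case cost of one of its members, up to logarithms.

### 4.2 Fixed KL Regularizer

Single-objective finetuning is Algorithm 1 with $m=1$ and $s_n\equiv\beta$.

**Theorem 4.** *There is an instance with two prompts, two outputs, two features, $B\le5$ and coverage $2$ on which the following holds for all $\beta\ge20$. Run single-objective finetuning with any step sizes $\lambda_n\ge0$, each chosen before $x_n$ is drawn. With probability at least $1/2$, every iterate with $n\le e^{\beta/8}/24$ has sub-optimality at least $2\cdot10^{-6}$.*

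On this instance CLP reaches any constant accuracy in $O(\beta)$ steps. A user who needs only one model can thus gain exponentially by training a steerable one.

### 4.3 Sampling Distribution

Suppose that $s_n$ is drawn from a distribution $\mathcal Q$ on $(0,\beta]$. Define

$$\Gamma(\mathcal Q)=\sup_{I}\ \min\{1/\mathcal Q(I),\ e^{|I|}\},$$

where $I$ ranges over intervals in $[0,\beta]$. This is large exactly when $\mathcal Q$ neglects a long interval.

**Theorem 5.** *Write $\Gamma=\Gamma(\mathcal Q)$.*

*(a) Theorem 1(a) holds under $\mathcal Q$ with the factor $\beta$ replaced by $(e\Gamma)^{D+2}$.*

*(b) Let $\Gamma>e^4$ and $T<\Gamma^{1/4}$. There is an instance with $B=\sqrt2$ and coverage $2$ such that, for any $\lambda_n\in[0,1]$ chosen before $x_n$ is drawn, with probability at least $1/2$ all of $\phi_0,\dots,\phi_T$ have sub-optimality at least $\beta^{-5}/60$.*

For constant $m,B,C$ and $\zeta=0$, the worst-case time to reach every inverse-polynomial accuracy is thus polynomial in $\beta$ if and only if $\Gamma$ is. The default sampler has $\Gamma\le\max(e,\beta)$. Any sampler with $k$ values has $\Gamma\ge e^{\beta/(k+1)}$, so $\Omega(\beta/\log\beta)$ distinct KL weights are necessary. The geometric grid $\{\beta,\beta/2,\beta/4,\dots\}$ has $\Gamma\ge e^{\beta/2}$, although it samples arbitrarily close to the reference policy.

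## 5 Related Works

**Steerable finetuning.** Rewarded Soups [2] interpolates parameters, while DeRa [3] and multi-objective decoding [4] interpolate logits. CLP [1] adds multi-task training and takes its mixing function from [3]. Lee et al. [9] train against an adversarial distribution of reward weightings, an idea related to Corollary 2(iii).

**Policy gradient theory.** Softmax policy gradient converges globally in tabular problems [10, 11], but can take exponential time [12]. Known remedies change the regularizer, the update direction or the parameterization [10, 13]. For linear features, Lin et al. [5] prove convergence under ordering conditions and give counterexamples without them. Closest to our work, Huang et al. [6] identify coverage collapse, prove an exponential lower bound for exact gradients under constant coverage, and study resetting the reference policy. The phenomenon in Theorem 4 is theirs. Our version uses interference between prompts [14] and allows stochastic updates with arbitrary step sizes. We know of no earlier proof that on-policy softmax policy gradient attains the minimax rate for arbitrary features under coverage alone.

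**KL-regularized bandits.** Fast rates are known for regression methods with optimism, pessimism or explicit exploration [15, 16, 7]. Their bounds depend on the dimension or class size, and they also handle noisy feedback. The guarantee for greedy sampling in [17] carries a factor exponential in $\beta$.

**Borrowed ideas.** Richter et al. [18] observed that leave-one-out REINFORCE is the gradient of an on-policy variance. The potential argument in Lemma 1 is classical [19]. Randomizing the temperature goes back to simulated tempering [20], and integrating along a geometric path to path sampling [21]. Fogliani et al. [22] analyze how annealing mitigates mode collapse for Gaussian mixtures.

## 6 Theory for the KL Sweep

### 6.1 The Sweep Inequality

At a single KL weight, small on-policy variance says nothing about optimality, since any collapsed policy has it. Averaging over $s$ helps in one evident way. An output that the learner scores $\Delta$ below its favorite keeps average probability of order at least $\pi_{\rm ref}(y)/(1+\beta\Delta)$, as in inverse gap weighting [23, 24].

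That property is not sufficient: a geometric grid can have it too, and fails by Theorem 5. REINFORCE compares only outputs drawn at the *same* $s$, so it cannot see errors between outputs that never appear together. The next theorem shows that a continuous path leaves no such errors hidden.

For positive distributions $\mu$ and $p$, let $p_t\propto\mu^{1-t}p^t$, and write $\mathbb E_t,\mathrm{Var}_t,\mathrm{Cov}_t$ for moments under $p_t$.

**Theorem 6 (Sweep inequality).** *Let $\mu,p,q$ be positive distributions on a finite set with $q\le C\mu$. For every function $g$,*

$$(\mathbb E_qg-\mathbb E_pg)^2\le4C\,J(p,q)\int_0^1\mathrm{Var}_t(g)\,dt .$$

*In particular,*

$$J(p,q)\le4C\int_0^1\mathrm{Var}_t\Big(\log\frac qp\Big)\,dt .$$

We apply it with $\mu$ the reference, $p$ the learner and $q$ the optimal policy. The learner is unrestricted. It may ignore modes of $q$, or concentrate on outputs that are exponentially rare under $\mu$.

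### 6.2 Arbitrary Architectures

Interpolating the weights of an autoregressive network does not trace a geometric path. When all parameters are conditioned, however, the path still starts at the reference, because $f_{\rm mix}(1)=1$. Together with smoothness, this gives a certificate of optimality.

Let $A=(r-\mathbb E_\pi r)/\alpha$ be the scaled advantage. Let $\sigma^2=\mathbb E[A^2]$, where $x,w,\alpha,y$ are drawn as in training with uniform $s$.

**Theorem 7.** *Suppose that $\mathbf R\in[0,1]^m$ and the instance has coverage $C$. Let $\pi_\phi$ be any positive conditional policy that is continuously differentiable in $s$, equals $\pi_{\rm ref}$ at $s=0$, and satisfies $\mathbb E_{y\sim\pi_\phi}(\partial_s\log\pi_\phi)^2\le L^2$ for all $x,w,s$. Then*

$$\mathbb E_{x,w}\sup_\alpha\mathrm{TV}(\pi_\phi,\pi^\star_{\alpha,w})^2\le2C\beta(L+1)\,\sigma .$$

*If $\pi_\phi$ is also differentiable in $\phi$, with policy gradient $\nabla V_{\rm moft}=\mathbb E[\alpha A\nabla_\phi\log\pi_\phi]$, then for every vector $z$,*

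$$\alpha_{\min}\sigma^2\le2\|z\|\,\|\nabla V_{\rm moft}\|+\mathbb E\big[\alpha\,(A-\langle z,\nabla_\phi\log\pi_\phi\rangle)^2\big].$$

An approximate stationary point is therefore close to the global optimum whenever the network's gradients can fit its advantage with moderate norm. The fit is needed only on the policy's own samples. Analyses such as [10] require it to transfer to the comparator's distribution.

## 7 Conclusion

In the log-linear model, CLP learns the Pareto front at the minimax rate of a single specialist, up to logarithms. The random KL weight, introduced for steerability, supplies the exploration that makes this possible, and it must leave no long gap in inverse temperature. Open directions include (a) convergence rates for token-level softmax networks, (b) optimal rates under noisy rewards, and (c) efficient search for the weighting in Corollary 2(iii).

## Limitations

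Theorem 1 concerns sequence-level log-linear policies and assumes that one can sample from them. For autoregressive networks we prove a certificate and a statement about stationary points, but no convergence rate. Theorem 3 gives optimality among dimension-free bounds and leaves a factor $\log C$. Theorems 4 and 5(b) concern the update in Algorithm 1, and other single-objective methods can avoid them. We report no experiments.

# Appendices

## A Analysis of the Update

Let $U_n=[\theta_n^{(1)},\dots,\theta_n^{(m)}]/\beta$ and $U^\star=[u_1^\star,\dots,u_m^\star]$. In round $n$, define the learner's implicit reward and its error by

$$f=\langle U_nw_n,F(x_n,\cdot)\rangle,\qquad\varepsilon=w_n^\top\mathbf R(x_n,\cdot)-f .$$

The conditioned policy at inverse temperature $s$ is $\pi_s\propto\pi_{\rm ref}\,e^{sf}$. Put

$$v_n(s)=\mathrm{Var}_{\pi_s}(\varepsilon),\qquad W_n=\int_0^\beta v_n(s)\,ds .$$

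Since $\alpha s=1-\alpha$, the score $r$ equals $(1-\alpha_n)\varepsilon$ up to an additive constant. Write $\delta=\varepsilon(y)-\varepsilon(y')$ and $\Delta F=F(x_n,y)-F(x_n,y')$. The gradient of $\log\pi(y)-\log\pi(y')$ in $\theta^{(i)}$ is $(s_n/\beta)\,w_n[i]\,\Delta F$. Step 4 therefore reads

$$U_{n+1}=U_n+\lambda_n\,\delta\,\Delta F\,w_n^\top/\|w_n\|^2. \tag{1}$$

**Lemma 1.** *Suppose that $\lambda_n\in[0,1]$ is fixed before $y,y'$ are drawn. Under any distribution of $s_n$,*

$$\mathbb E\sum_{n<T}\frac{\lambda_nv_n(s_n)}{\omega(w_n)}\le B_T^2 .$$

*In every round $n<T$, we have $\operatorname{osc}f\le D$ and $v_n(s)\le e^{D|s-s'|}v_n(s')$.*

*Proof.* We have $\langle(U^\star-U_n)w_n,\Delta F\rangle=\delta-\xi$ for some $|\xi|\le\zeta$. Let $P_n=\|U^\star-U_n\|_F^2/m$, so that $P_0\le B^2$. By (1), $\|\Delta F\|\le1$ and $2\delta\xi\le\delta^2/2+2\zeta^2$,

$$P_{n+1}-P_n\le\frac{-2\lambda_n\delta(\delta-\xi)+\lambda_n^2\delta^2}{\omega(w_n)}\le-\frac{\lambda_n\delta^2}{2\omega(w_n)}+2\zeta^2 .$$

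The conditional mean of $\delta^2/2$ is $v_n(s_n)$, and summing gives the first claim. The same inequality gives $P_n\le B_T^2$ surely, so $\operatorname{osc}f\le\|U_nw_n\|\le B+\sqrt mB_T\le D$. Hence $\pi_s\le e^{D|s-s'|}\pi_{s'}$. The last claim follows because $\mathrm{Var}(\varepsilon)=\min_c\mathbb E(\varepsilon-c)^2$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 6

Let $h=\log(p/\mu)$ and $\psi(t)=\log\sum\mu e^{th}$, so that $p_t=\mu e^{th-\psi(t)}$ and $\psi''=\mathrm{Var}_t(h)$. Let

$$u=\log(q/p),\qquad\nu_t=qe^{-tu}=q^{1-t}p^t,\qquad Z(t)=\sum\nu_t .$$

Both $\psi$ and $Z-1$ are convex and vanish at $0$ and $1$. Thus $\psi\le0$ and $Z\le1$ on $[0,1]$. Coverage gives $p_t\ge e^{-\psi(t)}\nu_t/C$. Using $\psi\le0$, and separately summing over outputs, we obtain

$$\nu_t\le Cp_t,\qquad-\psi(t)\le\log C-\log Z(t). \tag{2}$$

We join $q$ to $p$ by the distributions $\gamma_t=\nu_t+(1-Z(t))\,p_t$, which place the mass missing from $\nu_t$ on the learner's own path. Differentiation gives

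$$\frac d{dt}\mathbb E_{\gamma_t}g=-\sum\nu_t\,u\,(g-\mathbb E_tg)+(1-Z)\,\mathrm{Cov}_t(g,h). \tag{3}$$

Write $J=J(p,q)$ and $W=\int_0^1\mathrm{Var}_t(g)\,dt$. Note that $Z''=\sum\nu_tu^2$ and $\int_0^1Z''=\mathbb E_qu-\mathbb E_pu=J$.

**Bounding the covered term.** By Cauchy–Schwarz and (2), the first term of (3) is at most $\sqrt{CZ''\,\mathrm{Var}_t(g)}$ in absolute value. The integral of this bound is at most $\sqrt{CJW}$.

**Bounding the missing-mass term.** The second term is at most $(1-Z)\sqrt{\psi''\,\mathrm{Var}_t(g)}$ in absolute value. Since $1-Z$ and $\psi$ vanish at both endpoints, two integrations by parts and (2) give

$$\int_0^1(1-Z)^2\psi''\le\int_0^1(1-Z)\psi''=\int_0^1Z''\cdot(-\psi)\le J\log C-\int_0^1Z''\log Z .$$

One more integration by parts, with the Cauchy–Schwarz bound $(Z')^2\le ZZ''$, gives

$$-\int_0^1Z''\log Z=\int_0^1\frac{(Z')^2}Z\le J .$$

The second term therefore contributes at most $\sqrt{(1+\log C)JW}\le\sqrt{CJW}$.

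Integrating (3) now yields $|\mathbb E_qg-\mathbb E_pg|\le2\sqrt{CJW}$. For $g=u$ the left side equals $J$, which proves the second claim. ∎

### B.2 Proof of Theorem 1

Since $s_n$ is uniform, Lemma 1 gives

$$\mathbb E\sum_{n<T}W_n/\omega(w_n)\le\beta B_T^2. \tag{4}$$

Fix a round and a KL weight $\alpha$ with inverse temperature $b>0$. The case $b=0$ is trivial. Take $\mu=\pi_{\rm ref}$, $p=\pi_b$ and $g=b\varepsilon$. Then $p_t=\pi_{tb}$, $\mathrm{Var}_t(g)=b^2v_n(tb)$ and $\alpha b\le1$.

**Part (a).** For $q=\pi^\star_{\alpha,w_n}$, the function $\log(q/p)$ equals $g$ up to a constant. Theorem 6 gives

$$\alpha J(p,q)\le4C\alpha b\int_0^bv_n(s)\,ds\le4CW_n. \tag{5}$$

This holds for all $\alpha$, and (4) completes the proof.

**Part (b).** Since $\log(p/\mu)=bf$ up to a constant, every $q$ satisfies

$$V_{\alpha,w_n}(q;x_n)-V_{\alpha,w_n}(p;x_n)=\alpha\big[\mathbb E_qg-\mathbb E_pg-\mathrm{KL}(q\|p)\big]. \tag{6}$$

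Apply Lemma 2 below with $\tau=\min\{1,1/(bD)\}$. For every $C$-covered $q$, the quantity (6) is at most

$$\frac{3C}2W_n+3\log(eC)\,b\int_0^{(b-1/D)_+}\frac{v_n(s)}{b-s}\,ds+3b\,v_n(b).$$

Average over $b\sim\mathrm{Unif}[0,\beta]$, use $b\le\beta$, and exchange the two integrals in the middle term. The result is at most $\big(\frac32C+3\log(eC)\log(\beta D)+3\big)W_n$. Now apply (4). ∎

**Constant step size.** The choice $\eta_n=2\beta$ corresponds to $\lambda_n=\ell(s_n)\|w_n\|^2\le1$, where $\ell(s)=s^2/((1+s)\beta)$. Lemma 1 gives $\mathbb E\sum_n\int_0^\beta\ell v_n\le m\beta B_T^2$, and also

$$\int_0^{1/(2D)}v_n\le\sqrt e\int_{1/(2D)}^{1/D}v_n .$$

For $s\ge1/(2D)$ we have $\ell(s)\ge1/(6D^2\beta)$. Hence $W_n\le16D^2\beta\int_0^\beta\ell v_n$, and (4) holds with the extra factor $16mD^2\beta$.

**Lemma 2.** *Let $\mu,p$ be positive distributions, let $q\le C\mu$ be any distribution, and let $h=\log(p/\mu)$. If $\tau\in(0,1]$ and $\tau\operatorname{osc}h\le1$, then for every $g$,*

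$$\mathbb E_qg-\mathbb E_pg-\mathrm{KL}(q\|p)\le\frac{3C}2W+3\log(eC)\,W'+3\,\mathrm{Var}_1(g),$$

*where $W=\int_0^1\mathrm{Var}_t(g)\,dt$ and $W'=\int_0^{1-\tau}\frac{\mathrm{Var}_t(g)}{1-t}\,dt$.*

*Proof.* Let $K=\mathrm{KL}(q\|p)$ and $S=\{q>p\}$. On $S$, define $u=\log(q/p)>0$ and $\nu_t=qe^{-tu}$. As in (2), $\nu_t\le Cp_t$. Let $M(t)=\sum_S(q-\nu_t)$, so that $M(t)\le M(1)=\mathrm{TV}(p,q)$. Differentiating $\sum_S\nu_tg+M(t)\mathbb E_tg$ and integrating over $[0,1]$ gives

$$\mathbb E_qg-\mathbb E_pg=\int_0^1\sum_S\nu_tu\,(g-\mathbb E_tg)\,dt-\sum_{S^c}(p-q)(g-\mathbb E_1g)-\int_0^1M\,\mathrm{Cov}_t(g,h)\,dt .$$

**Bounding the first two terms.** Write $K=\sum k$ with $k=q\log(q/p)-q+p\ge0$. On $S$, since $1-t$ and $e^{-tu}$ both decrease in $t$,

$$k=qu^2\int_0^1(1-t)e^{-tu}\,dt\ge\frac12\int_0^1\nu_tu^2\,dt .$$

Thus $\int_0^1\sum_S\nu_tu^2\le2K$, and the first term is at most $\sqrt{2CKW}$. On $S^c$ we have $k\ge(p-q)^2/(2p)$, so the second term is at most $\sqrt{2K\,\mathrm{Var}_1(g)}$.

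**Bounding the third term on $[1-\tau,1]$.** Here $p_t\le e\,p$ and $\mathrm{Var}_t(h)\le(\operatorname{osc}h)^2/4$. Pinsker's inequality gives $M\le\sqrt{K/2}$. This part is therefore at most $\sqrt{(e/8)K\,\mathrm{Var}_1(g)}$.

**Bounding the third term on $[0,1-\tau]$.** For $u\ge0$ and $t\in[0,1]$,

$$(1-t)(1-e^{-tu})^2\le2\,(1-t+te^{-u}-e^{-tu}).$$

Indeed, both sides vanish at $u=0$. Their derivatives in $u$ are ordered because $(1-t)(1-e^{-tu})\le(1-t)(1-e^{-u})\le1-e^{-(1-t)u}$.

By Cauchy–Schwarz it follows that $(1-t)M^2\le2N$, where $N(t)=\sum_Sq\,(1-t+te^{-u}-e^{-tu})$. The function $N$ vanishes at both endpoints and has $N''=-\sum_S\nu_tu^2$. With $\psi$ as in B.1, Jensen's inequality under $q$ gives $-\psi(t)\le\log C+tK$. Using $\int_0^\infty tu^2e^{-tu}dt=1$, we get

$$\int_0^1(1-t)M^2\psi''\le2\int_0^1N\psi''=2\int_0^1(-\psi)\sum_S\nu_tu^2\le(4\log C+2)K .$$

This part is therefore at most $\sqrt{(4\log C+2)KW'}$.

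Since $\sqrt2+\sqrt{e/8}<2$, we have shown that $\mathbb E_qg-\mathbb E_pg\le a\sqrt K$ for

$$a=\sqrt{2CW}+\sqrt{(4\log C+2)W'}+2\sqrt{\mathrm{Var}_1(g)}.$$

Finally, $a\sqrt K-K\le a^2/4$, and $a^2$ is at most three times the sum of the squares of its terms. ∎

### B.3 Proof of Corollary 2

Part (i) follows from Theorem 1(a), since $\mathrm{Gap}\le\alpha J$, $\omega\le m$, and $(x_n,w_n)$ is independent of $\phi_n$.

For (ii), let $a=2\log(mT)/(m-1)$. Under the uniform distribution,

$$\Pr(\|w\|^2>a)\le\Pr(\max_iw[i]>a)\le me^{-(m-1)a}=\frac1{mT^2}.$$

Outside this event, $\omega(w)\le4\log(mT)$. On it, (6) and the proof of Lemma 1 give $\mathrm{Gap}\le\operatorname{osc}\varepsilon\le\sqrt mB$. The event thus contributes at most $B/T$.

For (iii), the chosen $w_n$ maximizes $\mathbb E_xW_n$ over all weightings. By (5), $4C\,\mathbb E_xW_n$ then bounds $\mathbb E_x\sup_\alpha\mathrm{Gap}_{\phi_n}$ at every weighting. Apply (4) with $\omega\le m$. ∎

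### B.4 Proof of Theorem 7

Fix $x$ and $w$, write $R=w^\top\mathbf R$, and index policies by $s$. Let $K_s=\mathrm{KL}(\pi_s\|\pi_s^\star)$. Then $A_s=\log(\pi_s^\star/\pi_s)+K_s$ and $A_0=0$. For $s=tb$ with $t\in[0,1]$, we have $\pi^\star_s\ge\pi_{\rm ref}^{1-t}(\pi_b^\star)^t\ge\pi_b^\star/C$. Consequently,

$$\pi_b^\star e^{-A_s}\le C\pi_s^\star e^{-A_s}=Ce^{-K_s}\pi_s\le C\pi_s .$$

Let $\Phi(a)=1-(1+a)e^{-a}$, so that $\Phi(0)=0$ and $\Phi'(a)=ae^{-a}$. Since $\mathbb E_{\pi_b}A_b=0$,

$$1-e^{-K_b}=\mathbb E_{\pi_b^\star}\Phi(A_b)=\int_0^b\mathbb E_{\pi_b^\star}\big[e^{-A_s}A_s\,\partial_sA_s\big]ds\le C\int_0^\beta\mathbb E_{\pi_s}|A_s\,\partial_sA_s|\,ds .$$

With $G_s=\partial_s\log\pi_s$, direct differentiation gives

$$\partial_sA_s=R-\mathbb E_{\pi_s}R-G_s-\mathbb E_{\pi_s}[G_sA_s].$$

Its $L^2(\pi_s)$ norm is at most $(L+1)(1+\sigma_s)$, where $\sigma_s^2=\mathbb E_{\pi_s}A_s^2$. Apply Cauchy–Schwarz and the Bretagnolle–Huber inequality $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$, and average over $x,w$. This gives the bound $C\beta(L+1)(\sigma+\sigma^2)$, which proves the first claim when $\sigma\le1$. For $\sigma>1$ the claim is trivial.

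For the second claim, let $\hat A=\langle z,\nabla_\phi\log\pi_\phi\rangle$. Multiply the inequality $A^2\le2A\hat A+(A-\hat A)^2$ by $\alpha$ and take expectations. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 3

Let

$$\Delta=\frac{3\log C}\beta,\qquad k=\Big\lfloor\frac{B^2}{2\Delta^2}\Big\rfloor,\qquad N=\Big\lceil\frac{32T}{kC}\Big\rceil .$$

The hypotheses give $k\ge\max\{1,B^2/(4\Delta^2)\}$ and $N\le64T/(kC)$.

Take $k$ blocks of $N$ prompts, with $C$ outputs per prompt. Let $\mathcal D$ and $\pi_{\rm ref}$ be uniform, so every policy is $C$-covered. The features are orthogonal with norm $1/\sqrt2$. Independently in each block, one uniformly random pair $(x,y)$ is *marked* and has reward $\Delta$. All other rewards are $0$, so $\|u^\star\|^2=2k\Delta^2\le B^2$.

Call a block *open* if it receives at most $NC/4$ distinct queries and none hits its mark. At most $8T/(NC)\le k/4$ blocks receive more queries than this. In each block, the first $\lfloor NC/4\rfloor$ distinct queries hit the mark with probability at most $1/4$. Hence at least $k/2$ blocks are open in expectation.

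Condition on the transcript and the output $\pi$. In an open block, the mark is uniform over at least $3NC/4$ pairs. The total mass of $\pi$ on the block is $N$, so $\mathbb E\,\pi(\text{mark})\le4/(3C)\le1/3$. On the marked prompt, the optimal value is at least $\alpha_{\min}(\beta\Delta-\log C)$, and the value of $\pi$ is at most $\alpha_{\min}\beta\Delta\,\pi(\text{mark})$. The expected gap there is at least $\alpha_{\min}\log C$.

Gaps are nonnegative on all other prompts, and $\alpha_{\min}\ge1/(2\beta)$. The expected sub-optimality is therefore at least

$$\frac{k/2}{kN}\,\alpha_{\min}\log C\ge\frac{kC\log C}{256\,\beta T}\ge\frac{C\beta B^2}{9216\,T\log C}.$$

Some fixed choice of marks attains this average. ∎

### C.2 Proof of Theorem 4

Here and in C.3, there is a common prompt $x_c$ and a rare prompt $x_r$ of probability $\rho$. The outputs are $0$ and $1$, and $F(x,0)=0$. We write $u$ for $U_n$. By (1), $u$ changes only when $y\ne y'$. We call this a *move*, and it has the form

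$$u\leftarrow u+\lambda_n\langle u^\star-u,F(x,1)\rangle F(x,1).$$

At a prompt where output $1$ has log-odds $z$, a move has probability $d(z)=2e^z/(1+e^z)^2$. This satisfies $\frac12e^{-|z|}\le d(z)\le\min\{\frac12,2e^{-|z|}\}$.

**The instance.** Take $\pi_{\rm ref}$ uniform, $\rho=10^{-5}$, $u^\star=(3,3)$, $F(x_c,1)=(\frac1{12},0)$ and $F(x_r,1)=(-\frac13,\frac23)$. Write $\beta u/3=(X-Y,2Y)$, so that initially $X=Y=0$. The log-odds are $(X-Y)/4$ at $x_c$ and $5Y-X$ at $x_r$. A common move adds $\lambda_n(\beta-X+Y)/144$ to $X$. A rare move adds $\lambda_n(\beta+X-5Y)/9$ to $Y$.

**Before saturation.** While $0\le X\le\beta/2$ and $0\le Y<1/5$, both increments are nonnegative. Let $\kappa=\min\{1,\lambda_n\beta/9\}$ and

$$\Psi=\min\{1,5Y\}+\tfrac14e^{-X/4}.$$

A common move has probability at least $\frac13e^{-X/4}$. It raises $X$ by at least $\kappa/32$, and so lowers $\Psi$ by at least $\kappa e^{-X/4}/520$. A rare move has probability at most $2\rho e^{1-X}$ and raises $\Psi$ by at most $7.5\kappa$. The drift of $\Psi$ is thus at most

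$$\kappa\big(41\rho\,e^{-X}-e^{-X/2}/1560\big)\le0 .$$

Stopped on leaving the region, $\Psi$ is a nonnegative supermartingale started at $1/4$. The process therefore exits through $Y\ge1/5$ with probability at most $1/4$.

**After saturation.** If it exits with $X>\beta/2$ and $Y<1/5$, both log-odds have magnitude at least $\beta/8-1$. Until the next move, each round has a move with probability at most $6e^{-\beta/8}$. A move within $e^{\beta/8}/24$ rounds then has probability at most $1/4$.

With probability at least $1/2$, the log-odds at $x_r$ thus stay below $1$ throughout. The rewards there are $0$ and $1$, so the gap at $x_r$ is at least

$$\frac{1-\alpha_{\min}}{1+e}-\alpha_{\min}\log2\ge\frac15 .$$

Multiplying by $\rho$ completes the proof. ∎

### C.3 Proof of Theorem 5

**Part (a).** Let $\Lambda=\min\{\beta,1+\log\Gamma\}\le\Gamma$. Cover $(0,\beta]$ by half-open subintervals of length $\Lambda$, using each point at most twice. Each such $I$ has $\mathcal Q(I)\ge1/\Gamma$, because either $e^{|I|}>\Gamma$ or $I=(0,\beta]$. Lemma 1 gives

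$$\int_Iv_n\,ds\le\Lambda e^{D\Lambda}\inf_Iv_n\le\Gamma^2(e\Gamma)^D\int_Iv_n\,d\mathcal Q .$$

Hence $W_n\le(e\Gamma)^{D+2}\,\mathbb E_{s\sim\mathcal Q}v_n(s)$. Combine this with (5) and Lemma 1.

**Part (b).** Choose an interval $I$ of length $\Lambda\ge4$ such that $\max\{\mathcal Q(I),e^{-\Lambda/4}\}\le1/T$. Let $s_0$ be its midpoint.

**The instance.** Take $\rho=\beta^{-4}/3$, $u^\star=(1,1)$, $F(x_c,1)=(1/\beta,0)$ and $F(x_r,1)=(\frac12,-\frac12)$. The reference is uniform at $x_c$ and has log-odds $-s_0/2$ at $x_r$. Both rewards at $x_r$ are zero, so the reference is optimal there, and the instance has coverage $2$.

The learner's log-odds are $su_1/\beta$ at $x_c$ and $(s(u_1-u_2)-s_0)/2$ at $x_r$. Let $X=1-u_1$ and $Y=u_2$. A common move multiplies $X$ by $1-\lambda_n/\beta^2$. A rare move adds $\lambda_n(u_1-u_2)/4$ to both $X$ and $Y$. Both moves preserve $0\le u_2\le u_1\le1$.

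**Bounding the drift.** Let $\Psi=X+4\beta Y$, stopped at the first time $\tau$ with $Y\ge1/\beta$. A rare move raises $\Psi$ by at most $2\beta\lambda_n$. For every $s$, a common move has probability at least $(1-\rho)d(1)\ge1/3$. Before time $\tau$ there are two cases.

- If $X\ge1/\beta$, the drift given $s_n$ is at most $\lambda_n\big(\rho\beta-1/(3\beta^3)\big)=0$.
- If $X<1/\beta$, the log-odds at $x_r$ are within $1$ of $(s-s_0)/2$. For $s\notin I$ their magnitude is at least $\Lambda/4-1$. The drift is then at most $2\beta\rho\big(\mathcal Q(I)/2+2e^{1-\Lambda/4}\big)\le1/T$.

Since $\Psi_0=1$, we get $\mathbb E\Psi_{T\wedge\tau}\le2$. Since $\Psi_\tau\ge4$, it follows that $\Pr(\tau\le T)\le1/2$.

**Bounding the gap.** Consider any iterate before $\tau$, evaluated at $s=\beta$.

If $X\ge1/\beta$, the learner's and the optimal log-odds at $x_c$ lie in $[0,1]$ and differ by $X$. The KL divergence there is at least $d(1)X^2/4\ge\beta^{-2}/11$.

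If $X<1/\beta$, the learner gives output $1$ at $x_r$ probability at least $1/2$, because $\beta\ge s_0+\Lambda/2$. The optimal policy gives it at most $1/(1+e)$, because $s_0\ge2$. By Pinsker's inequality, the KL divergence there is at least $1/10$.

In both cases the sub-optimality is at least $\rho\,\alpha_{\min}/10\ge\beta^{-5}/60$. ∎
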